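\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bZero}{\mathbf{0}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\fr}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newenvironment{pfof}[1]{\par\medskip\noindent\textbf{Proof of #1:}\ }{\hfill$\Box$\par\medskip}

\title{Charge-Balanced Control with Non-Integer Cycle Lengths:\\
Resonance, the Lagrange Spectrum, and Jitter}
\author{Claude}
\date{Autonomous unpublished manuscript}

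\begin{document}
\maketitle

\begin{abstract}
In electrical neurostimulation, the injected charge must return to zero in every
cycle. The existing controllability theory takes a cycle to be a whole number $h$
of sampling steps. We let $h\ge2$ be real, round the cycle boundaries to the
sampling grid, and allow charge to be held during a fraction $\delta\le1-1/h$ of
each cycle. Let $N(n)$ be the shortest window length in which, from any starting
time, every controllable linear system of order $n$ with no eigenvalue at $0$ or
$1$ can be steered between any two states, with no bound on input amplitude. We
give an explicit Diophantine formula for $N(n)$ with additive error at most
$13n/\delta^2$. For irrational $h$ it yields
$\limsup N(n)/n^2=c(\delta)\CL(h)$, where $c(\delta)$ is explicit and
$\CL(h)\ge\sqrt5$ is the Lagrange number of $h$. Jitter removes this quadratic
barrier. If $h\ge3$ and the charge must vanish only at cycle boundaries, then
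delaying suitable boundaries by one step gives a single schedule with
$N(n)=O(n\log n)$. No schedule with bounded cycle lengths achieves $N(n)=O(n)$.
\end{abstract}

%===============================================================================
\section{Introduction}\label{sec:intro}

Implanted stimulators treat disorders such as epilepsy and Parkinson's disease
with trains of current pulses. To protect the tissue and the electrodes, whatever
charge is injected in a cycle has to be withdrawn before the cycle ends.
\citet{Qin} and \citet{Ruan} modeled this rule as a zero-sum constraint on
consecutive blocks of $h$ inputs of a discrete-time linear system. The latter work
found an obstruction that is specific to the constraint. Controllability can be
lost when the spectrum contains a \emph{complete spectral $h$-cycle}, that is, all
$h$th roots of a nonzero number. Every integer $h$ therefore fails for some plant
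of order $h$.

Physically, $h$ is the ratio of the stimulation period to the sampling period, and
it need not be an integer. Stimulation at $130$\,Hz with input updates at
$1$\,kHz gives $h=100/13$, which is realized by a mixture of cycles of seven and
eight steps. This leads to the question of this article: \emph{If the cycle length
is not an integer, how long must one stimulate to be sure of controlling a plant
of order $n$?} For irrational $h$ the pattern of cycles is not periodic, so there
is no lifted time-invariant system to test. We find that the spectral cycles
survive as temporary obstructions. A spectral $r$-cycle can hide a direction of
the state space for as long as a pattern of period $r$ stays in phase with the
stimulation clock. Our main result is that, up to an error linear in $n$, no plant
can hide a direction for longer.

\textbf{Related Work.} In \citet{Qin,Ruan}, the cycle length is an integer, and
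whether it works depends on the plant. Once the accumulated charge is taken as the
input, charge balance becomes a pattern of input dropouts. \citet{JKH} decide
controllability and observability of a given plant under dropout patterns
generated by an automaton, and obtain finite horizons by compactness. Irregular
timing is a classical remedy for pathological sampling \citep{Kreisselmeier}, and
\citet{ParkSahai} use nonuniform sampling to break eigenvalue cycles. These two
works move the sampling instants in continuous time, whereas our instants stay on
the integer grid. On that grid, \citet{Krauss} design sampling schemes that depend
on spectral properties of the plant.

Our schedules are cut-and-project sets. Infinite sets of this type are universal
sampling sets for band-limited functions \citep{MateiMeyer,GrepstadLev}, and
finitely many Fourier samples on such sets have been used to recover sums of Dirac
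masses \citep{Matei}. We need finite windows and arbitrary recurrences, including
growing, decaying and repeated modes. That an irrational $h$ \emph{eventually}
works for each fixed plant of our class can be deduced from the
Skolem--Mahler--Lech theorem. The general quantitative form of that theorem,
however, has bounds that are doubly exponential in the order
\citep{AmorosoViada}. We know of no earlier sharp estimate of the window length
for these schedules, and of no earlier schedule with bounded cycles that is proved
to have a nearly linear window length for all orders and all starting times.

Several tools are borrowed. The triangular matrix in Lemma~\ref{lem:shift} is an
instance of the shifting method of \citet{vLW} for cyclic codes. The phase-drift
calculation in our lower bound is familiar from repetitions in Sturmian words,
where the Lagrange number also appears \citep{Fici}. Section~\ref{sec:jitter}
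follows the use of the local lemma by \citet{Beck} to avoid long arithmetic
progressions, and combines it with the zero-pattern bound of \citet{RBG}.

\textbf{Contribution.} Consider controllable plants of order $n$ with any number
of inputs and no eigenvalue at $0$ or $1$. The \emph{horizon} is the shortest
window length that serves all of them from all starting times. We prove the
following.\\
(i) For every real cycle length $h\ge2$ and duty ratio $0<\delta\le1-1/h$, an
explicit maximum of fewer than $n/\delta$ terms gives the horizon to within
$13n/\delta^2$ (Theorem~\ref{thm:horizon}).\\
(ii) For irrational $h$, the upper limit of the horizon divided by $n^2$ is an
explicit multiple of the Lagrange number of $h$. Its upper growth exponent is the
irrationality exponent of $h$ (Theorem~\ref{thm:lagrange}).\\
(iii) If $h\ge3$ and the charge must vanish only at cycle boundaries, one step of
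jitter brings the horizon down to $203\,n\log_2(2n)$ or less for all $n$ at once.
A linear bound is impossible with bounded cycle lengths
(Theorem~\ref{thm:jitter}).\\
These results concern exact steering. They do not bound the input energy.

Section~\ref{sec:prob} sets up the model. Sections~\ref{sec:horizon},
\ref{sec:growth} and~\ref{sec:jitter} contain the three results in turn.
Section~\ref{sec:feedback} derives a stabilizing feedback from them, and
Section~\ref{sec:con} concludes. Supporting proofs are collected in the Appendix.

\textbf{Notation:} The spectrum of $A$ is $\sigma(A)$, and $\bI$ is an identity
matrix. For $y\in\R$, $\fr{y}:=y-\lfloor y\rfloor$ is the fractional part and
$\|y\|$ is the distance to the nearest integer. Congruences between real numbers
are modulo $1$ unless another modulus is shown. We write $|\cdot|$ for cardinality
and for the Euclidean norm. For $g:\BZ\to\R$, $\supp g:=\{k:g(k)\ne0\}$.

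%===============================================================================
\section{Problem formulation}\label{sec:prob}

The plant and its accumulated charge evolve as
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k,\qquad q_{k+1}=q_k+u_k,\qquad q_0=\bZero,
\end{equation}
with $x_k\in\R^n$ and $u_k,q_k\in\R^m$. A \emph{schedule} is an infinite set $Z$
of nonnegative integers with $0\in Z$. An input is \emph{$Z$-balanced} if
$q_k=\bZero$ for all $k\in Z$. Instants outside $Z$ are called \emph{free}. Our
main object is the schedule generated by a clock of real period.

\begin{assum}[Clock schedule]\label{as:clock}
The cycle length is a real number $h\ge2$, the duty ratio satisfies
$0<\delta\le1-1/h$, and the schedule is
\begin{equation}\label{eq:clock}
Z_{h,\delta}:=\{k\in\BZ:\ k\ge0,\ \fr{k/h}<1-\delta\}.
\end{equation}
\end{assum}

Thus charge may be held only in the last fraction $\delta$ of each period. The set
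$Z_{h,\delta}$ contains every cycle boundary $\lceil ph\rceil$, $p\ge0$, so the
inputs of each cycle sum to zero. Two choices of $\delta$ are of particular
interest.
\begin{itemize}
\item \emph{Full duty}, $\delta=1-1/h$. The schedule consists of the cycle
boundaries alone. For integer $h$ this is the constraint of \citet{Ruan}.
\item \emph{Single pulses}, $\delta=1/h$. The free instants are
$\lceil ph\rceil-1$, $p\ge1$, so each cycle carries one biphasic pulse.
\end{itemize}

\begin{defn}[Controllability on a window]\label{def:window}
Let $0\le s<t$ be integers. The pair $(A,B)$ is \emph{$Z$-controllable on $[s,t]$}
if any state $x_s$ can be steered to any state $x_t$ by an input with
$q_s=q_t=\bZero$ and $q_k=\bZero$ for all $k\in Z$ with $s<k<t$.
\end{defn}

Stimulation may thus be switched on at any time, and it leaves no charge behind
when it is switched off. We call $(A,B)$ \emph{regular} if it is controllable and
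$0,1\notin\sigma(A)$. Controllability and $1\notin\sigma(A)$ are necessary for
Definition~\ref{def:window} to hold, as in \citet{Ruan}; see~\eqref{eq:parts}
below. Invertibility of $A$ holds for every exact discretization of a
finite-dimensional continuous-time plant.

\begin{defn}[Horizon]\label{def:horizon}
The \emph{horizon} $N_Z(n)$ is the least $N\ge1$ such that every regular pair of
order $n$, with any number of inputs, is $Z$-controllable on $[s,s+N]$ for every
$s\ge0$. It is $\infty$ if there is no such $N$. For $Z=Z_{h,\delta}$ we write
$N_{h,\delta}(n)$.
\end{defn}

We first determine $N_{h,\delta}(n)$, and then ask how much other schedules can
improve on it.

%===============================================================================
\section{Horizon of a clock schedule}\label{sec:horizon}

If $q_s=q_t=\bZero$, substituting $u_k=q_{k+1}-q_k$ in~\eqref{eq:sys} and summing
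by parts gives
\begin{equation}\label{eq:parts}
x_t=A^{t-s}x_s+\sum_{s<k<t}A^{t-1-k}(A-\bI)Bq_k .
\end{equation}
The charges at free instants can be chosen arbitrarily. This turns the problem
into one about zeros of scalar recurrences.

Let $\CE_n$ be the set of sequences $g:\BZ\to\R$, not identically zero, that
satisfy a recurrence
\begin{equation}\label{eq:rec}
\sum\nolimits_{i=0}^{n}c_i\,g(k+i)=0\quad(k\in\BZ),\qquad c_i\in\R,\quad c_0c_n\ne0 .
\end{equation}
The solutions of~\eqref{eq:rec} form a shift-invariant space of dimension $n$, and
each is determined by any $n$ consecutive values. In particular, a member of
$\CE_n$ never has $n$ consecutive zeros. Also $\CE_n\subseteq\CE_{n+1}$.

\begin{defn}[Blind interval]
A finite, possibly empty, interval $I$ of positive integers is \emph{$n$-blind}
for $Z$ if some $g\in\CE_n$ satisfies $I\cap\supp g\subseteq Z$.
\end{defn}

\begin{lem}\label{lem:blind}
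Some regular pair of order $n$ fails to be $Z$-controllable on $[s,t]$ if and only
if $\{s+1,\dots,t-1\}$ is $n$-blind. The pair can then be chosen with one input
and with all eigenvalues outside the unit circle. Consequently,
\begin{equation}\label{eq:blind}
N_Z(n)=2+\sup\{|I|:\ I\text{ is $n$-blind for }Z\}.
\end{equation}
\end{lem}

The quantity that governs the horizon is the following.

\begin{defn}[Resonance time]
The \emph{resonance time} of order $n$ is
\begin{equation}\label{eq:M}
M_{h,\delta}(n):=\max_{r\in\BZ,\ 1\le r<n/\delta}\
\frac{\min(r,n)-\delta r}{\|r/h\|}.
\end{equation}
All numerators are positive, and a term with zero denominator equals $\infty$.
\end{defn}

\begin{thm}[Horizon]\label{thm:horizon}
Let Assumption~\ref{as:clock} hold and let $n\ge1$. If $M_{h,\delta}(n)=\infty$,
then $N_{h,\delta}(n)=\infty$. Otherwise,
\begin{equation}\label{eq:main}
M_{h,\delta}(n)\;<\;N_{h,\delta}(n)\;\le\;M_{h,\delta}(n)+\frac{13\,n}{\delta^2}.
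\end{equation}
\end{thm}

The $r$th term of~\eqref{eq:M} comes from a plant with $\min(r,n)$ eigenvalues on
one complete spectral $r$-cycle. Such a plant can have a direction that is
influenced only at instants in $r-\min(r,n)+1$ residue classes modulo $r$. The
clock phases of these classes drift by $\|r/h\|$ every $r$ steps, and the term is
the time they take to cross the part of the cycle in which no charge may be held.
The upper bound covers all other plants, whatever their spectra and Jordan
structure. At full duty $\delta\ge1/2$, so the error is at most $52n$ for every
$h$.

By~\eqref{eq:blind}, the theorem also estimates the longest interval on whose free
instants a nonzero recurrence of order $n$ can vanish. With $\delta=1/h$, these
instants form a shifted Beatty sequence. Dually, the theorem gives the window
needed to observe every observable system of order $n$ with invertible $A$ from
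samples taken at the times $\lceil ph\rceil-1$.

\begin{cor}[Finiteness]\label{cor:finite}
Let Assumption~\ref{as:clock} hold. If $h$ is irrational, $N_{h,\delta}(n)$ is
finite for all $n$. If $h=a/b$ in lowest terms, it is finite if and only if
$n\le\delta a$. In the latter case $Z_{h,\delta}$ has period $a$ and
$\lfloor\delta a\rfloor$ free instants per period, and no schedule with these two
parameters has a finite horizon for a larger order.
\end{cor}

\begin{example}
For an integer $h$ at full duty the condition reads $n\le h-1$, in agreement with
\citet{Ruan}. Thus $h=8$ serves all regular plants up to order $7$ at full duty,
and up to order $1$ with single pulses. For the nearby value $h=100/13$, these
orders are $87$ and $13$.
\end{example}

\subsection{Intermediate results}

The proof of Theorem~\ref{thm:horizon} uses two lemmas, which are proved in
Appendix~\ref{app:A}. The first supplies the resonant sequences.

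\begin{lem}[Periodic sequences]\label{lem:periodic}
Let $1\le f\le r$ be integers. For any $f-1$ residue classes modulo $r$, there is
an $r$-periodic $g\in\CE_f$ that vanishes on all of them.
\end{lem}

The second says that, if the support of a recurrence is confined to an arc of
phases, no support point can have the strictly smallest phase in a large
neighborhood of itself.

\begin{lem}[No extreme phase]\label{lem:shift}
Let $g\in\CE_n$, $v\in\supp g$, $\tau\in\R$, $\gamma\in[0,1)$ and $R>0$. Suppose
that $0<\fr{d\tau}\le\gamma$ for every integer $d$ with $0<|d|\le R$ and
$v+d\in\supp g$. Then $(1-\gamma)R<n$.
\end{lem}

We use Lemma~\ref{lem:shift} as a minimum principle. After a penalty proportional
to the distance from the center of a blind interval is added to the phase, the
minimum over the support still has to lie near an end of the interval. Hence the
phases spread out at a definite rate, and they eventually run out of room.

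\subsection{Proof of Theorem~\ref{thm:horizon}}

Write $\theta:=1/h$, $Z:=Z_{h,\delta}$ and $M:=M_{h,\delta}(n)$.

\emph{Lower bound.} Let $r$ be the smallest maximizer in~\eqref{eq:M}, let $l$ be
an integer nearest to $r\theta$, and put $\varepsilon:=r\theta-l$ and
$f:=\min(r,n)$. The $r$th term equals $(\min(1,n/r)-\delta)/|\theta-l/r|$. If
$l/r$ could be written with a smaller denominator $r'$, the $r'$th term would be
at least as large. Hence $\gcd(l,r)=1$.

For an integer $j$, consider
\[
J:=\{y\in\R:\ 0\le j+\varepsilon y<f-\delta r\}.
\]
If $\varepsilon\ne0$, this is a half-open interval of length $M$, and we choose
$j$ so that $J\subseteq[1,\infty)$. If $\varepsilon=0$, which is the case
$M=\infty$, we choose $j=0$, so that $J=\R$. Let $G$ be the set of integers $k$
with $lk\equiv j+i\pmod r$ for some $i\in\{0,\dots,r-f\}$. Its complement consists
of $f-1$ residue classes modulo $r$. By Lemma~\ref{lem:periodic}, some
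$g\in\CE_f\subseteq\CE_n$ has $\supp g\subseteq G$. For $k\in G\cap J$,
\[
k\theta=\frac{lk+\varepsilon k}{r}\equiv\frac{i+(j+\varepsilon k)}{r}\in[0,1-\delta).
\]
So every finite interval of positive integers in $J$ is $n$-blind.
By~\eqref{eq:blind}, $N_Z(n)=\infty$ if $M=\infty$, and
$N_Z(n)\ge\lfloor M\rfloor+2>M$ otherwise.

\emph{Upper bound.} Let $M<\infty$, and let $I$ be a nonempty $n$-blind interval,
with a sequence $g\in\CE_n$ such that $S:=I\cap\supp g\subseteq Z$. Write
$I=\{k\in\BZ:|k-c|\le L\}$, where $c$ is the midpoint of $I$ and $2L=|I|-1$. Put
\[
\nu:=n/\delta,\qquad \bar M:=\max\{M,\ 4\nu(1-\delta)/\delta\}.
\]
We claim that
\begin{equation}\label{eq:claim}
2L\le\bar M+10\nu .
\end{equation}
This gives $|I|+2=2L+3\le M+4n/\delta^2+6n/\delta+3\le M+13n/\delta^2$, which
proves the theorem by~\eqref{eq:blind}. To prove~\eqref{eq:claim} we may assume
$L>5\nu$.

\emph{Step 1: the penalized phase.} The phase $\varphi(k):=\fr{k\theta}$ lies in
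$[0,1-\delta)$ for $k\in S$. The set $S_0:=\{k\in S:|k-c|\le3\nu\}$ is nonempty,
because $g$ does not have $n$ consecutive zeros. Define
\[
\gamma:=\max_{S_0}\varphi-\min_{S_0}\varphi\in[0,1-\delta),\qquad
\eta^*:=\frac{1-\delta-\gamma}{\bar M}\in\Big(0,\frac{\delta}{4\nu}\Big].
\]
Fix $\eta\in(0,\eta^*)$ such that $\theta+\eta$ and $\theta-\eta$ are irrational.
For $\kappa\in\{1,-1\}$, let $v_\kappa$ minimize
\[
\Psi_\kappa(k):=\kappa\varphi(k)+\eta|k-c|
\]
over $k\in S$. In the next two steps we fix $\kappa$ and write $v:=v_\kappa$.

\emph{Step 2: the minimum is not near the center.} Suppose $|v-c|\le2\nu$, and let
$R:=n/(1-\gamma)<\nu$. Take an integer $d$ with $0<|d|\le R$ and $g(v+d)\ne0$.
Both $v$ and $v+d$ lie in $S_0$. Hence
$\Delta:=\kappa(\varphi(v+d)-\varphi(v))$ satisfies $|\Delta|\le\gamma$ and
$\Delta\equiv d\kappa\theta$. Since $|d|<n/\delta$ and
$\min(1,n/|d|)\ge1-\gamma$, definition~\eqref{eq:M} gives
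\[
|\Delta|\ge\|d\theta\|\ge|d|\,\frac{\min(1,n/|d|)-\delta}{\bar M}
\ge\eta^*|d|>\eta|d| .
\]
Minimality of $v$ gives $\Delta\ge-\eta|d|$. Therefore $0<\Delta\le\gamma$, and
$\fr{d\kappa\theta}=\Delta$. Lemma~\ref{lem:shift} with $\tau=\kappa\theta$ now
yields $(1-\gamma)R<n$, contrary to the choice of $R$.

\emph{Step 3: the minimum is not on a flank.} Suppose $2\nu<|v-c|\le L-2\nu$, and
put $\tau:=\kappa\theta+\eta\sgn(v-c)$, which is irrational. Take an integer $d$
with $0<|d|\le2\nu$ and $g(v+d)\ne0$. Then $v+d$ lies in $S$, on the same side of
$c$ as $v$. Hence $\Delta':=\Psi_\kappa(v+d)-\Psi_\kappa(v)$ satisfies
$\Delta'\equiv d\tau$, and in particular $\Delta'\ne0$. Minimality of $v$ and the
bound on $\eta^*$ give
\[
0<\Delta'\le1-\delta+2\nu\eta\le1-\delta/2 .
\]
Lemma~\ref{lem:shift}, with $R=2\nu$ and with $1-\delta/2$ in place of $\gamma$,
yields $\delta\nu<n$. This contradicts the definition of $\nu$.

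\emph{Step 4: conclusion.} By Steps 2 and 3, $|v_\kappa-c|>L-2\nu$. Comparing
$\Psi_\kappa(v_\kappa)$ with the values of $\Psi_\kappa$ on $S_0$, we obtain
\[
\kappa\varphi(v_\kappa)+\eta(L-2\nu)\le\min_{S_0}(\kappa\varphi)+3\nu\eta,
\qquad\kappa=\pm1 .
\]
The sum of these two inequalities gives
\[
2\eta(L-5\nu)\le\varphi(v_{-1})-\varphi(v_1)-\gamma<1-\delta-\gamma=\eta^*\bar M .
\]
Only countably many $\eta\in(0,\eta^*)$ were excluded, so we may let
$\eta\to\eta^*$. This proves~\eqref{eq:claim}.\hfill$\Box$

%===============================================================================
\section{Growth of the horizon for irrational cycle lengths}\label{sec:growth}

The \emph{Lagrange number} and the \emph{irrationality exponent} of an irrational
number $h$ are
\[
\CL(h):=\limsup_{r\to\infty}\frac1{r\|rh\|},\qquad
\mu(h):=\limsup_{r\to\infty}\frac{\log(r/\|rh\|)}{\log r},
\]
where $r$ runs through the integers. We use the following classical facts
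\citep{Cassels}. Both quantities are unchanged by $h\mapsto1/h$. One has
$\mu(h)\ge2$, with equality for almost all $h$ and for all algebraic irrationals.
The number $\CL(h)$ is finite exactly when the continued fraction of $h$ has
bounded partial quotients. Its finite values form the \emph{Lagrange spectrum},
which begins $\sqrt5,\sqrt8,\sqrt{221}/5,\dots$ The value $\sqrt5$ occurs exactly
when the partial quotients are eventually all $1$.

\begin{thm}[Growth]\label{thm:lagrange}
Let Assumption~\ref{as:clock} hold with $h$ irrational. Then, with infinite values
allowed,
\begin{equation}\label{eq:lagrange}
\limsup_{n\to\infty}\frac{N_{h,\delta}(n)}{n^2}=c(\delta)\,\CL(h),\qquad
c(\delta):=\begin{cases}1-\delta,&\delta\ge1/2,\\ 1/(4\delta),&\delta\le1/2,\end{cases}
\end{equation}
and
\begin{equation}\label{eq:exponent}
\limsup_{n\to\infty}\frac{\log N_{h,\delta}(n)}{\log n}=\mu(h).
\end{equation}
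\end{thm}

The proof is in Appendix~\ref{app:B}. The constant in~\eqref{eq:lagrange} is
$\CL(h)/h$ at full duty and $h\CL(h)/4$ with single pulses. At a given duty ratio,
it is smallest exactly when the continued fraction of $h$ ends like that of the
golden ratio. Every other irrational $h$ loses a factor of at least $\sqrt{8/5}$.
The horizon is at most $n^{2+o(1)}$ for almost every $h$, while for a Liouville
number it is finite but has no polynomial bound.

The change of form at $\delta=1/2$ reflects a change in the plants that attain the
upper limit. For $\delta\ge1/2$ their spectrum is a complete spectral $n$-cycle.
For $\delta<1/2$ it consists of $n$ points of a longer cycle, with
$r\approx n/(2\delta)$ points.

\begin{example}
Let $h=(3+\sqrt5)/2$ at full duty. All cycles have two or three steps, and the
constant in~\eqref{eq:lagrange} is $\sqrt5/h\approx0.854$. The boundaries between
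$30$ and $60$ are
\[
32,\ \mathbf{35},\ 37,\ \mathbf{40},\ 42,\ \mathbf{45},\ 48,\ \mathbf{50},\ 53,\
\mathbf{55},\ 58 .
\]
Let $A$ be twice the $5\times5$ cyclic shift, and let $B=e_1$ be the first unit
vector. This pair is regular, and $e_1^\top A^{-k}B$ vanishes unless $5$ divides
$k$. By~\eqref{eq:parts}, the pair is not controllable on $[30,60]$ under this
schedule, although $18$ charges can be chosen freely there.
\end{example}

%===============================================================================
\section{Jittered cycles}\label{sec:jitter}

By Corollary~\ref{cor:finite} and Theorem~\ref{thm:lagrange}, no clock schedule
has horizon $o(n^2)$. We now show that a very small departure from the clock
changes this. For real $h\ge3$ and bits $\xi=(\xi_1,\xi_2,\dots)$, define
\[
Z_h^\xi:=\{0\}\cup\{\lceil ph\rceil+\xi_p:\ p\ge1\},\qquad\xi_p\in\{0,1\}.
\]
The mean cycle length is still $h$, and every cycle has between $2$ and
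$\lceil h\rceil+1$ steps.

\begin{thm}[Jitter]\label{thm:jitter}
\leavevmode
\begin{enumerate}
\item[\textup{(i)}] For every real $h\ge3$ there is a bit sequence $\xi$ such that
$Z=Z_h^\xi$ satisfies
\[
N_Z(n)\le203\,n\log_2(2n)\qquad\text{for all }n\ge1 .
\]
\item[\textup{(ii)}] If the gaps between consecutive elements of a schedule $Z$
are bounded, then $\limsup_{n\to\infty}N_Z(n)/n=\infty$.
\end{enumerate}
\end{thm}

The sequence in (i) does not depend on the plant, its order, or the starting time.
The proof shows that it exists but does not give it explicitly.

\subsection{Intermediate results}

A support with many points is unlikely to lie inside a random schedule, but a
sparse one may well do so. The next lemma, proved in Appendix~\ref{app:B}, shows
that recurrences have few sparse supports.

\begin{lem}[Counting supports]\label{lem:count}
Let $n,K,w\ge1$ be integers. Let an interval $I$ of $L=2nK$ integers be divided
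into $K$ consecutive blocks of length $2n$. Among the sets $I\cap\supp g$ with
$g\in\CE_n$, at most $L^{5w}$ have exactly $w$ points in some block.
\end{lem}

We also use the Lov\'asz local lemma \citep[Lemma~5.1.1]{AlonSpencer} in the
following form. Consider finitely many events, each determined by a subset of a
family of independent random variables. Write $E'\sim E$ if $E'\ne E$ and the two
subsets meet. Suppose there are weights $y(E)\in[0,1)$ with
\begin{equation}\label{eq:lll}
\Pr(E)\le y(E)\prod\nolimits_{E'\sim E}\big(1-y(E')\big)\qquad\text{for every }E.
\end{equation}
Then with positive probability none of the events occurs.

\subsection{Proof of Theorem~\ref{thm:jitter}}

\emph{Part (i).} Put $K_n:=\lceil100\log_2(2n)\rceil$ and $L_n:=2nK_n$. We have
$3+8\log_2(2n)\le0.11K_n$, and $6\log_2K_n\le0.4K_n$ because $K_n\ge100$. Hence
$\log_2(32n^2L_n^6)\le0.51K_n<K_n\log_2(3/2)$, that is,
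\begin{equation}\label{eq:num}
2L_n^6\,(2/3)^{K_n}\le\frac1{16n^2}.
\end{equation}

Let the $\xi_p$ be independent fair bits and $Z:=Z_h^\xi$. Call
$\{\lceil ph\rceil,\lceil ph\rceil+1\}$ the $p$th \emph{slot}. The slots are
disjoint. Let $\mathcal F$ be the family of all sets $S=I\cap\supp g$, where
$n\ge1$, $g\in\CE_n$, $I$ is an interval of $L_n$ positive integers, and the event
$E_S:=\{S\subseteq Z\}$ has positive probability. Such a set consists of one point
from each of $|S|$ different slots. So $E_S$ is determined by $|S|$ bits and has
probability $2^{-|S|}$. Give it the weight $y(E_S):=(2/3)^{|S|}$.

Divide $I$ into blocks as in Lemma~\ref{lem:count}, and let $w$ be the least
number of points of $S$ in a block. Then $w\ge1$, since $g$ does not have $n$
consecutive zeros, and $|S|\ge K_nw$. A given slot meets at most
$L_n+1\le2L_n$ intervals of $L_n$ integers. By Lemma~\ref{lem:count}
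and~\eqref{eq:num}, the total weight of the events that involve a given bit is at
most
\[
\sum_{n\ge1}\sum_{w\ge1}2L_n\,L_n^{5w}\,(2/3)^{K_nw}
\le\sum_{n\ge1}\sum_{w\ge1}(16n^2)^{-w}
\le\sum_{n\ge1}\frac1{15n^2}<\frac14 .
\]
Thus the product of $1-y(E')$ over any finite set of events involving that bit is
at least $3/4$. In any finite subfamily of $\mathcal F$, the right-hand side
of~\eqref{eq:lll} for $E_S$ is therefore at least
$(2/3)^{|S|}(3/4)^{|S|}=2^{-|S|}$. By the local lemma, any finitely many of the
events can be avoided together.

The complement of each event is closed in the compact space of bit sequences, so
some $\xi$ avoids all of them. A set $S$ that was left out of $\mathcal F$ is
contained in no $Z_h^\xi$, because $E_S$ depends on finitely many bits and has
probability zero. Hence, for this $\xi$ and every $n$, no interval of $L_n$
integers is $n$-blind. By~\eqref{eq:blind},
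$N_Z(n)\le L_n+1\le203\,n\log_2(2n)$.

\emph{Part (ii).} Color each positive integer $k$ by the least $i\ge0$ with
$k+i\in Z$. This uses finitely many colors. By the theorem of \citet{vdW}, there
are monochromatic arithmetic progressions of every finite length. Translating one
by its color, we find for each $K$ a progression $z,z+r,\dots,z+Kr$ of positive
elements of $Z$, with $r\ge1$. The indicator of $z+r\BZ$ belongs to $\CE_r$, so
$\{z,z+1,\dots,z+Kr\}$ is $r$-blind and $N_Z(r)>Kr$. Thus
$\sup_nN_Z(n)/n=\infty$. If all values of $N_Z$ are finite, this is the assertion.
If one value is infinite, so are all later ones, because
$\CE_n\subseteq\CE_{n+1}$.\hfill$\Box$

%===============================================================================
\section{Stabilization by window-wise feedback}\label{sec:feedback}

For stabilization only the unstable modes matter, and $A$ may be singular. Suppose
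that $(A,B)$ is stabilizable, that $1\notin\sigma(A)$, and that $A$ has
$n_{\rm u}\ge1$ eigenvalues of modulus at least one, counted with multiplicity.
Choose coordinates $x=(x^{\rm u},x^{\rm s})$ in which
$A=\diag(A_{\rm u},A_{\rm s})$, where $A_{\rm u}$ carries these eigenvalues. Let
$B_{\rm u}$ be the corresponding block of $B$.

Given a schedule with $N:=N_Z(n_{\rm u})<\infty$, let $F_j$ be the set of free
instants strictly between $jN$ and $(j+1)N$. Let $\Gamma_j$ be the matrix with
block columns $A_{\rm u}^{(j+1)N-1-k}(A_{\rm u}-\bI)B_{\rm u}$, $k\in F_j$. With
$\dagger$ denoting the pseudoinverse, the controller is
\begin{equation}\label{eq:fb}
(q_k)_{k\in F_j}=-\Gamma_j^\dagger A_{\rm u}^N x^{\rm u}_{jN},\qquad
q_k=\bZero\ \text{ for }k\notin\textstyle\bigcup_jF_j,\qquad u_k=q_{k+1}-q_k .
\end{equation}

\begin{cor}[Feedback]\label{cor:fb}
Under these assumptions, controller~\eqref{eq:fb} is $Z$-balanced, uses finitely
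many gains, and gives $x^{\rm u}_{(j+1)N}=\bZero$ from every $x_{jN}$. There are
$C>0$ and $\rho\in(0,1)$ such that $|x_k|\le C\rho^{k-jN}|x_{jN}|$ for all
$j\ge0$ and $k\ge jN$.
\end{cor}

The proof is in Appendix~\ref{app:B}. The corollary applies to every irrational
clock and to the schedule of Theorem~\ref{thm:jitter}(i). By
Lemma~\ref{lem:blind}, no shorter window length allows the unstable part of every
such plant to be driven to zero from every starting time.

%===============================================================================
\section{Conclusion}\label{sec:con}

When the cycle length is irrational, complete spectral cycles no longer destroy
charge-balanced controllability of regular plants, but they delay it. We showed
that complete and partial spectral cycles account for the worst delay up to an
error linear in the order, and that the size of this delay is set by the rational
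approximations of the cycle length. No clock has a subquadratic horizon, whereas
one step of jitter gives $O(n\log n)$ at full duty when $h\ge3$. The best growth
rate among schedules with bounded cycles remains open, between the two bounds of
Theorem~\ref{thm:jitter}. It would also be useful to have an explicit jitter
sequence, and estimates of the steering energy on windows longer than the horizon.

%===============================================================================
\appendix
\section{Proofs in Section~\ref{sec:horizon}}\label{app:A}

\begin{pfof}{Lemma~\ref{lem:blind}}
Let $I:=\{s+1,\dots,t-1\}$. For a regular pair, $A^{t-1}(A-\bI)$ is invertible.
By~\eqref{eq:parts}, the pair fails to be $Z$-controllable on $[s,t]$ exactly when
some nonzero $\phi\in\R^n$ satisfies
\begin{equation}\label{eq:dual}
\phi^\top A^{-k}B=\bZero\qquad\text{for all }k\in I\setminus Z .
\end{equation}
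Suppose~\eqref{eq:dual} holds. By controllability, some component $g(k)$ of
$\phi^\top A^{-k}B$ is not identically zero on $\BZ$. The Cayley--Hamilton theorem
for $A^{-1}$ gives $g\in\CE_n$, so $I$ is $n$-blind.

Conversely, let $g\in\CE_n$ satisfy~\eqref{eq:rec} and vanish on $I\setminus Z$.
Identify $\R^n$ with $\R[z]/(\chi)$, where $\chi(z):=\sum_ic_iz^i$. Let $T$ be
multiplication by $z$, and let $B$ be the class of $1$. Then $T$ is invertible and
$B,TB,\dots,T^{n-1}B$ is a basis. Define $\phi\ne\bZero$ by
$\phi^\top T^kB=g(k)$ for $0\le k<n$. Both sides satisfy~\eqref{eq:rec}, so they
agree for all $k\in\BZ$. Put $A:=\alpha T^{-1}$, with $\alpha$ larger than the
spectral radius of $T$. All eigenvalues of $A$ lie outside the unit circle. The
vectors $B,AB,\dots,A^{n-1}B$ are nonzero multiples of the images of the above
basis under $T^{1-n}$, so $(A,B)$ is regular. Finally,
$\phi^\top A^{-k}B=\alpha^{-k}g(k)$, which gives~\eqref{eq:dual}.

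A window of length $N$ has $N-1$ interior instants, and subintervals of $n$-blind
intervals are $n$-blind. This gives~\eqref{eq:blind}.
\end{pfof}

\begin{pfof}{Lemma~\ref{lem:periodic}}
The polynomial $z^r-1$ has a real divisor of degree $f$. For $f=r$, take the
polynomial itself. For $f<r$, multiply $\lfloor f/2\rfloor$ of its
$\lfloor(r-1)/2\rfloor$ irreducible real quadratic factors, and include the factor
$z-1$ if $f$ is odd. The solutions of the corresponding recurrence form an
$f$-dimensional space of $r$-periodic sequences. Vanishing on $f-1$ residue
classes imposes $f-1$ linear conditions, so a nonzero solution remains.
\end{pfof}

\begin{pfof}{Lemma~\ref{lem:shift}}
For $a\in[0,1)$, let $Y_a$ be the set of $y\in\{0,\dots,\lfloor R\rfloor\}$ with
$\fr{y\tau-a}<1-\gamma$. The mean of $|Y_a|$ over $a$ is
$(1-\gamma)(\lfloor R\rfloor+1)$. So we can fix $a$ with
$D:=|Y_a|>(1-\gamma)R$. List $Y_a$ as $y_1,\dots,y_D$ in such a way that
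$\fr{y_i\tau-a}$ is nondecreasing, and consider the matrix
\[
W:=\big(g(v+y_i-y_j)\big)_{i,j=1}^{D}.
\]
For $i<j$, the integer $d:=y_i-y_j$ satisfies $0<|d|\le R$, and $d\tau$ is
congruent to a number in $(\gamma-1,0]$. Thus $\fr{d\tau}$ is either zero or
larger than $\gamma$, and the hypothesis forces $g(v+d)=0$. Hence $W$ is
triangular with diagonal entries $g(v)\ne0$, and it has rank $D$. On the other
hand, its columns are restrictions to $Y_a$ of shifts of $g$, and these shifts lie
in a space of dimension $n$. Therefore $(1-\gamma)R<D\le n$.
\end{pfof}

\begin{pfof}{Corollary~\ref{cor:finite}}
By Theorem~\ref{thm:horizon}, the horizon is infinite exactly when $r/h$ is an
integer for some integer $r$ with $1\le r<n/\delta$. This never happens for
irrational $h$. For $h=a/b$ it happens exactly when $a<n/\delta$. In the rational
case, $\fr{k/h}$ takes each of the values $0,1/a,\dots,(a-1)/a$ once per period,
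and $\lfloor\delta a\rfloor$ of them are at least $1-\delta$. Now take any
schedule of period $a$ with $\lfloor\delta a\rfloor$ free residue classes.
Lemma~\ref{lem:periodic} with $r=a$ and $f=\lfloor\delta a\rfloor+1$ gives a
sequence in $\CE_f$ that vanishes at all free instants. So the horizon is infinite
for every $n\ge f$.
\end{pfof}

\section{Proofs in Sections~\ref{sec:growth}--\ref{sec:feedback}}\label{app:B}

\begin{pfof}{Theorem~\ref{thm:lagrange}}
Let $\theta:=1/h$ and $M(n):=M_{h,\delta}(n)$. The error in~\eqref{eq:main} is
linear in $n$, and $\mu(h)\ge2$. So it suffices to prove both formulas for $M(n)$.

Put $P(y):=y(\min(y,1)-\delta y)$. This equals $(1-\delta)y^2$ on $[0,1]$ and
$y-\delta y^2$ on $[1,\infty)$. Its maximum on $[0,\infty)$ is $c(\delta)$,
attained at $y^*:=\max\{1,1/(2\delta)\}<1/\delta$. By~\eqref{eq:M},
\[
\frac{M(n)}{n^2}=\max_{1\le r<n/\delta}\frac{P(r/n)}{r\|r\theta\|}.
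\]
For fixed $r_0$, the terms with $r\le r_0$ tend to zero as $n\to\infty$. The other
terms are at most $c(\delta)\sup_{r>r_0}1/(r\|r\theta\|)$. Letting
$r_0\to\infty$ gives $\limsup M(n)/n^2\le c(\delta)\CL(\theta)$. For the reverse
inequality, put $n_r:=\lceil r/y^*\rceil$. Then $r<n_r/\delta$ and
$r/n_r\to y^*$, so
\[
\limsup_{r\to\infty}\frac{M(n_r)}{n_r^2}
\ge\limsup_{r\to\infty}\frac{P(r/n_r)}{r\|r\theta\|}=c(\delta)\CL(\theta).
\]
Since $\CL(\theta)=\CL(h)$, this proves~\eqref{eq:lagrange}.
Formula~\eqref{eq:exponent} follows from $\mu(\theta)=\mu(h)$ and
\[
(1-\delta)\frac{n}{\|n\theta\|}\le M(n)\le\max_{1\le r<n/\delta}\frac{r}{\|r\theta\|},
\]
where the left-hand side is the term $r=n$ of~\eqref{eq:M}.
\end{pfof}

\begin{pfof}{Lemma~\ref{lem:count}}
We use the following theorem of \citet{RBG}. Consider finitely many polynomials in
$w$ variables over a field, whose degrees sum to at most $D$. As the point varies,
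the set of those polynomials that vanish at the point takes at most
$\binom{D+w}{w}\le(D+1)^w$ values.

Let $g\in\CE_n$ have exactly $w$ support points in the block that starts at $k_0$.
Let $V$ be the span of all shifts of $g$, and $d:=\dim V\in\{1,\dots,n\}$. The
shift is invertible on $V$, and its inverse is a polynomial in it, so $g$ is a
cyclic vector. Hence $g(\cdot),\dots,g(\cdot+d-1)$ is a basis of $V$, and all
members of $V$ satisfy one recurrence of the form~\eqref{eq:rec} with order $d$.
A nonzero member of $V$ does not have $d$ consecutive zeros. It follows that the
Hankel matrices
\[
H_k:=\big(g(k+i+j)\big)_{i,j=0}^{d-1}
\]
are invertible for all $k$. They satisfy $H_{k+1}=TH_k$, where $T$ is the
companion matrix of the recurrence. With $H:=H_{k_0}$ and $H':=H_{k_0+1}$, we get
$H_{k_0+j}=(H'H^{-1})^jH$ for all $j\in\BZ$. Thus $g(k_0+j)$ is a nonzero multiple
of the upper left entry of
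\[
(H'\adj H)^jH\quad(j\ge0),\qquad\text{or}\qquad(H\adj H')^{-j}H\quad(j<0),
\]
where $\adj$ denotes the adjugate.

The matrices $H$ and $H'$ involve only $g(k_0),\dots,g(k_0+2d-1)$, which are
values in the block. Fix the block, the number $d$, and the positions of the $w$
support points in the block. There are at most $Kn(2n)^w\le L^{w+1}$ such choices.
For each choice, the entries above with $k_0+j\in I$ are $L$ fixed polynomials in
the $w$ nonzero values, each of degree at most $d(L-1)+1\le nL$. Knowing which of
them vanish determines $I\cap\supp g$. So each choice gives at most
$(nL^2+1)^w\le L^{3w}$ supports, and the total is at most
$L^{4w+1}\le L^{5w}$.
\end{pfof}

\begin{pfof}{Corollary~\ref{cor:fb}}
The charge is nonzero only at free instants, so the input is $Z$-balanced. By the
Popov--Belevitch--Hautus test, $(A_{\rm u},B_{\rm u})$ is controllable, and hence
regular. By Definition~\ref{def:horizon} and~\eqref{eq:parts}, each $\Gamma_j$ has
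full row rank, and~\eqref{eq:fb} gives $x^{\rm u}_{(j+1)N}=\bZero$. The matrix
$\Gamma_j$ depends only on the set $F_j-jN\subseteq\{1,\dots,N-1\}$, so there are
finitely many gains. Hence $|x_k|\le C_0|x_{jN}|$ for $jN\le k\le(j+1)N$, with
$C_0$ independent of $j$. From time $(j+1)N$ on, the input and $x^{\rm u}$ are
zero, and $x^{\rm s}$ evolves under the Schur matrix $A_{\rm s}$. This gives the
exponential estimate.
\end{pfof}

%===============================================================================
\end{document}
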